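\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathsf G}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\UCB}{\mathrm{UCB}}

\title{Minimax Rates for Pooling Samples across\\ Hidden-Parameter Block MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When tasks share a state abstraction and differ through a hidden parameter of the dynamics, transitions from one task carry information about the others. Zhang et al.\ (2021) bounded the error of a $Q$-function learned from such pooled data. We determine the best possible error, up to logarithmic factors. Our result covers every notion of task relatedness that is convex and preserved by post-processing the next state, every distribution of training tasks, and every sample size. With effective horizon $H$ and $n$ pooled samples per abstract state-action pair, the minimax error for both $Q$-estimation and policy learning is $\widetilde\Theta(\min\{H,H^2\omega(n)\})$, where $\omega$ is a modulus of continuity of a single transition. For the assumptions of Zhang et al., this lowers the horizon factor of the statistical term from $H^2$ to $H^{3/2}$ and corrects the approximation terms. For dynamics that are H\"older smooth in the hidden parameter, it gives rates that are sharp in both $n$ and $H$. These show that a task at the edge of the training range can need polynomially more samples than one in the middle.
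\end{abstract}

\section{Introduction}

An agent trained on many related tasks should need little data from each. The hidden-parameter block MDP (HiP-BMDP) of \citet{zhang} makes this hope precise: tasks share a reward and a state abstraction, and a parameter $\theta$ indexes their dynamics. For rewards in $[0,1]$ and $H=1/(1-\gamma)$, their Theorem~4 states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\|Q^*-\widehat Q\|_\infty\le \epsilon_R+\frac{\gamma H}{2}(\epsilon_T+\epsilon_\theta)+H^2\sqrt{\frac{1}{2n}\log\frac{2SA}{\delta}} .
\end{equation}
Here $S$ and $A$ count abstract states and actions, $\epsilon_R,\epsilon_T,\epsilon_\theta$ are the errors of the abstraction and the task embedding, and $n$ is the number of independent samples per abstract pair, aggregated over tasks.

This leaves open what pooled samples are worth. For a single task, the optimal error is of order $H^{3/2}/\sqrt n$ \citep{azar,li,zurek}. With several tasks, the answer must depend on where the training tasks lie and how the dynamics vary between them. Averaging nearby tasks is one option. Smooth or linear dependence on $\theta$ allows better estimates, but these give some tasks negative weight. The estimated model is then no longer an MDP, and the usual analysis of planning in an empirical model fails.

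We treat all such assumptions together, as convex sets of possible transition laws. To each set we attach a number $\omega(n)$. It measures how accurately $n$ pooled samples determine the target-task mean of a bounded function with second moment at most $1/H$.

\textbf{Contributions.} We show that error $\widetilde O(H^2\omega(n))$ is attainable, for the $Q$-function and for a deterministic stationary policy (Theorem~\ref{thm:upper}). There is no minimum sample size, and the observation inside each block may be chosen adaptively. We prove a lower bound that matches up to logarithms for each task structure and each task distribution separately (Theorem~\ref{thm:lower}). We then compute $\omega$ in three cases. The first gives a corrected and sharp form of \eqref{eq:source}. The proofs build on affine estimation over convex sets \citep{donoho,juditsky} and on the dyadic value iteration of \citet{clz}. Section~\ref{sec:related} says what is taken from each.

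\section{Background}\label{sec:background}

A \textbf{HiP-BMDP family} \citep{doshi,du,zhang} has a finite observation space $\cX$, a finite action space $\cA$, a reward $R:\cX\times\cA\to[0,1]$, and a discount $\gamma\in[1/2,1)$. Training task $i$, from a measurable label space $\cI$, has transition kernel $T_i$. The target task has kernel $T_\star$ and may or may not be a training task. The functions $Q^*$, $V^*$ and $V^\pi$ refer to the target.

A \textbf{state abstraction} is a given surjection $\phi:\cX\to\cS$. We write $S=|\cS|$, $A=|\cA|$, and $\Phi T_i(x,a)$ for the law of $\phi(x')$ when $x'\sim T_i(x,a)$. Functions on $\cS$ are identified with their lifts to $\cX$. The abstraction has errors $(\epsilon_R,\epsilon_T)$ if, whenever $\phi(x)=\phi(\tilde x)$,
\[
|R(x,a)-R(\tilde x,a)|\le\epsilon_R,\qquad \|\Phi T_i(x,a)-\Phi T_i(\tilde x,a)\|_1\le\epsilon_T\quad(i\in\cI\cup\{\star\}).
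\]
The learner knows $r:\cS\times\cA\to[0,1]$ with $|R(x,a)-r(\phi(x),a)|\le\epsilon_R$. One preliminary reward observation per pair provides such an $r$.

The \textbf{pooled data} arrive in $n$ rounds, with one sample per pair $(s,a)$ in each round. For each sample, a fresh label $i$ is drawn from a known distribution $\mu$. An observation $x\in\phi^{-1}(s)$ is then selected by an arbitrary rule, which may depend on $i$ and on all earlier samples. Finally $x'\sim T_i(x,a)$ is drawn, and the learner records $(i,\phi(x'))$.

For a distribution $p$ and a function $f$, we write $pf=\sum_yp(y)f(y)$. The letters $c,C$ denote positive absolute constants unless stated otherwise. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(SAHn/\delta)$.

\section{The Structured HiP-BMDP Setting}

We define task structures and their modulus in Section~\ref{sec:model}, give the algorithm in Section~\ref{sec:learning}, and state the guarantees in Section~\ref{sec:theory}.

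\subsection{The Model}\label{sec:model}

A \emph{profile} on a finite set $Y$ is a collection $p=(p_\star,(p_i)_{i\in\cI})$ of distributions on $Y$, measurable in $i$. It describes one state-action pair in all tasks at once.

\begin{definition}[Task structure]
A task structure $\cC$ assigns to each nonempty finite set $Y$ a nonempty convex set $\cC(Y)$ of profiles. We require that applying one Markov kernel from $Y$ to $Y'$ to every coordinate of a profile in $\cC(Y)$ gives a profile in $\cC(Y')$.
\end{definition}

The requirement says that related tasks stay related when the next state is post-processed. It implies that $\cC$ contains every profile whose coordinates are all equal. Each of the following constraints defines a task structure:
\begin{itemize}
\item bounds on $\ell_1$ distances, $f$-divergences or likelihood ratios between tasks;
\item affine dependence of $p_i$ on known task features;
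\item H\"older smoothness of $p_if$ in the task parameter, uniformly over $|f|\le1$.
\end{itemize}
Intersections of task structures are task structures. So is the enlargement $\cC^\epsilon$, which lets each coordinate move by $\epsilon$ in $\ell_1$.

\begin{assumption}\label{ass}
For every $(s,a)$, every $x_\star\in\phi^{-1}(s)$, and every Markov kernel $\sigma$ from $\cI$ to $\phi^{-1}(s)$, the profile
\[
p_\star=\Phi T_\star(x_\star,a),\qquad p_i=\sum_x\sigma(x\mid i)\,\Phi T_i(x,a)
\]
belongs to $\cC(\cS)$.
\end{assumption}

Abstraction error is thus part of the structure. If the profiles of one representative of each block lie in $\cC$, then Assumption~\ref{ass} holds for $\cC^{\epsilon_T}$.

The difficulty of distinguishing two profiles from one pooled sample is measured by
\[
\Delta(p,q)=\int\sum_y\frac{(p_i(y)-q_i(y))^2}{p_i(y)+q_i(y)}\,\mu(di),
\]
with $0/0=0$. This is equivalent to the squared Hellinger distance up to constants.

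\begin{definition}[Transfer modulus]
For real $\nu>0$, let
\[
\omega(\nu)=\sup\Big\{|p_\star f-q_\star f|\ :\ (p_\star+q_\star)f^2\le\frac1H,\quad \Delta(p,q)\le\frac1\nu\Big\},
\]
where the supremum is over finite $Y$, profiles $p,q\in\cC(Y)$, and $f:Y\to[-1,1]$. We call triples $(p,q,f)$ satisfying the two constraints admissible.
\end{definition}

\subsection{Learning Structured HiP-BMDPs}\label{sec:learning}

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:params}
J=\lceil\log_2(H\log(en))\rceil,\qquad N=2^J,\qquad \iota=\log\frac{2SAN}{\delta},\qquad \nu=\frac{nH}{2JN\iota}.
\end{equation}
In this subsection, $\omega=\omega(\nu)$ and $\kappa=4H\omega$. If $\kappa\ge1$, the algorithm returns $\widehat Q=0$ and any policy. Otherwise it has three components.

\paragraph{Pooling.}
For $w:\cI\times\cS\to[-1,1]$, write $\E_pw=\int\sum_yp_i(y)w(i,y)\mu(di)$. Given $f:\cS\to[-1,1]$, choose such a $w$ and a number $w_0$ so that every $p\in\cC(\cS)$ satisfies
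\begin{equation}\label{eq:weights}
\begin{aligned}
w_0+8\nu\omega\,\E_p(w-w^2)&\ge p_\star f,\\
w_0+8\nu\omega\,\E_p(w+w^2)&\le p_\star f+\kappa\,p_\star f^2+2\omega .
\end{aligned}
\end{equation}
This convex feasibility problem always has a solution (Lemma~\ref{lem:ucb}). From $k$ samples $(i_l,y_l)$ of one pair, compute
\[
w_0+\frac{8\nu\omega}{k}\Big(\iota+\sum_{l=1}^kw(i_l,y_l)\Big),
\]
and let $\UCB(f)$ be this number rounded up to an integer multiple of $\omega$. The rounding makes all iterates below countably valued, so the choice of $w$ raises no measurability issue.

\paragraph{Value iteration.}
Let $m=\lfloor n/(JN)\rfloor$ and $b_j=\min\{2^j,H\}$. For $0\le t<N$, put $t_j=2^j\lfloor t/2^j\rfloor$, so that $t_0=t$ and $t_J=0$. Start from $V_0=0$. For $t=0,\dots,N-1$:
\begin{enumerate}
\item If $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and let $g=V_t-V_{t-2^j}$. Using the next $m2^j$ rounds of data, compute for every pair
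\[
U_t(s,a)=b_j\,\UCB\big((g-g(s))/b_j\big).
\]
\item Set
\[
Q_t(s,a)=r(s,a)+\gamma\Big(V_t(s)+\sum_{j<J:\ t_j\ne t_{j+1}}U_{t_j}(s,a)\Big),
\]
and choose $a_t(s)\in\arg\max_aQ_t(s,a)$.
\item Set $V_{t+1}(s)=\max\big\{V_t(s),\ \min\{Q_t(s,a_t(s)),\,V_t(s)+1,\,H\}\big\}$.
\end{enumerate}
Step~3 ensures $0\le g\le b_j$ in step~1, so the argument of $\UCB$ lies in $[-1,1]$. In total $mJN/2\le n$ rounds are used. The estimate $\widehat Q$ is $Q_{N-1}$ clipped to $[0,H]$.

\paragraph{Policy extraction.}
For $0\le t<N$, define
\begin{equation}\label{eq:potential}
\Psi_t=\sum_{j<J}\Big(\frac{(V_{t_j}-V_{t_{j+1}})^2}{b_j}-2V_{t_j}\Big),\qquad L_t=V_t+\kappa\Psi_t-z_t,
\end{equation}
where $z_0=0$ and $z_{t+1}=z_t+\kappa(9J+\|\Psi_{t+1}-\Psi_t\|_\infty)$. Let $\tau(s)$ be the first maximizer of $t\mapsto L_t(s)$. Set $\hat\pi(s)=a_{\tau(s)-1}(s)$, or any action if $\tau(s)=0$.

\subsection{Theoretical Analysis}\label{sec:theory}

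\paragraph{Finite Sample Analysis.}
The error of the algorithm is controlled by the modulus at every sample size.

\begin{theorem}[Sample complexity]\label{thm:upper}
Let Assumption~\ref{ass} hold for a task structure $\cC$, and let $n\ge1$. With the parameters \eqref{eq:params}, put $\mathcal E=\min\{H,\,100JNH\,\omega(\nu)\}$. With probability at least $1-\delta$,
\[
\|Q^*-\widehat Q\|_\infty\le H\epsilon_R+\mathcal E,\qquad \|V^*-V^{\hat\pi}\|_\infty\le2H\epsilon_R+\mathcal E .
\]
With $\lambda=\log(2Hn)$, we have
\[
\mathcal E\le C\lambda^2H^2\,\omega\Big(\frac{n}{C\lambda^2\iota}\Big)\le C^2\lambda^4\iota\,H^2\omega(n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The number of tasks and the size of $\cX$ do not enter the logarithms, and each task may contribute as little as one sample.

\paragraph{Lower Bound.}
No task structure admits a substantially better guarantee.

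\begin{theorem}[Optimality]\label{thm:lower}
Fix any $\cC$, $\mu$, $n\ge1$ and $H\ge2$. There is a finite collection of HiP-BMDP families satisfying Assumption~\ref{ass}, with $\phi$ the identity, two actions, at most $CH^{3/2}$ states, and a common known reward, such that the following holds. Every learner has, on some family in the collection and with probability at least $1/3$,
\[
\|Q^*-\widehat Q\|_\infty\ge\frac{c\,\min\{H,\,H^2\omega(n)\}}{\log(2H)} .
\]
The same holds for $\|V^*-V^{\hat\pi}\|_\infty$, for every learner that outputs a deterministic stationary policy. Learners may be randomized.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Consider all families satisfying Assumption~\ref{ass} with $\epsilon_R=0$, at most $S$ abstract states and at most $A$ actions, where $S\ge CH^{3/2}$ and $A\ge2$. The two theorems show that their minimax error is
\begin{equation}\label{eq:minimax}
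\widetilde\Theta\big(\min\{H,\,H^2\omega(n)\}\big).
\end{equation}

\paragraph{Unknown Structure.}
For $Q$-estimation, quantities such as $\epsilon_T$ need not be known in advance.

\begin{corollary}\label{cor:adapt}
Let $\cC_1\subseteq\dots\subseteq\cC_K$ be task structures. Let $\mathcal E_k$ be the bound of Theorem~\ref{thm:upper} for $\cC_k$ with $\delta/K$ in place of $\delta$. A single estimator has $\|Q^*-\widehat Q\|_\infty\le H\epsilon_R+3\mathcal E_k$ with probability at least $1-\delta$ whenever Assumption~\ref{ass} holds for $\cC_k$.
\end{corollary}

\section{Examples \& Rates}\label{sec:examples}

By \eqref{eq:minimax}, it suffices to compute $\bar\omega(n)=\min\{1/H,\omega(n)\}$. The computations are in Appendix~\ref{app:examples}.

\paragraph{Task Distances.}
Given measurable bounds $d_i\ge0$, consider the profiles with $\|p_i-p_\star\|_1\le d_i$ for all $i$.

\begin{proposition}\label{prop:metric}
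For this structure and every real $n>0$,
\[
\bar\omega(n)\asymp\min\Big\{\frac1H,\ \inf_{\rho\ge0}\Big[\rho+\frac1{\sqrt{Hn\,\mu\{i:d_i\le\rho\}}}\Big]\Big\}.
\]
\end{proposition}

This covers the setting of \eqref{eq:source}. \citet{zhang} introduce task distance as a Wasserstein distance, and their proof uses it in the form
\[
\|\Phi T_i(x,a)-\Phi T_\star(x,a)\|_1\le\|\theta_i-\theta_\star\|_1 .
\]
Suppose this holds, and that the given embeddings $\hat\theta_i,\hat\theta_\star$ have $\ell_1$ error at most $\epsilon_\theta$. By the triangle inequality, Assumption~\ref{ass} holds with $d_i=\epsilon_T+2\epsilon_\theta+\|\hat\theta_i-\hat\theta_\star\|_1$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:metric} give the following.

\begin{corollary}\label{cor:source}
Let $n_\rho=n\,\mu\{i:\|\hat\theta_i-\hat\theta_\star\|_1\le\rho\}$. With probability at least $1-\delta$, both $\|Q^*-\widehat Q\|_\infty$ and $\|V^*-V^{\hat\pi}\|_\infty$ are at most
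\[
2H\epsilon_R+C\lambda^2\inf_{\rho\ge0}\Big[H^2(\epsilon_T+\epsilon_\theta+\rho)+\lambda H^{3/2}\sqrt{\iota/n_\rho}\Big].
\]
\end{corollary}

The statistical term has $H^{3/2}$ where \eqref{eq:source} has $H^2$. The other two differences are necessary. First, Theorem~\ref{thm:lower} shows that the tradeoff between $\rho$ and $n_\rho$ cannot be avoided when only the bounds $d_i$ are known.

Second, the approximation term of \eqref{eq:source}, as stated, is too small by a factor $H$. Take one state with reward $1$ that moves with probability $\theta/2$ to an absorbing state with reward $0$. Transition laws then differ by $|\theta-\theta'|$ in $\ell_1$, and the value is $H/(1+\gamma H\theta/2)$. For $\theta=0$ and $\hat\theta=\epsilon_\theta\to0$, the value error is asymptotic to $\gamma H^2\epsilon_\theta/2$. With $n\to\infty$, \eqref{eq:source} would allow only $\gamma H\epsilon_\theta/2$.

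\paragraph{Smooth Dynamics.}
Let the labels be parameters $\theta\in[0,1]^d$, with $\mu$ uniform and $p_\star=p_{\theta_\star}$. Fix $\beta>0$, and let $\ell$ be the largest integer strictly below $\beta$. We require, for every $|f|\le1$, that $\theta\mapsto p_\theta f$ have partial derivatives up to order $\ell$ bounded by $1$, with those of order $\ell$ being $(\beta-\ell)$-H\"older with constant $1$. We compare two targets. The center of the cube is surrounded by training tasks. The corner $\theta_\star=0$ is the borderline case of extrapolation.

\begin{proposition}\label{prop:holder}
Put $k=2$ for the center and $k=1$ for the corner, and let
\[
\varrho=\min\Big\{\frac1H,\ \inf_{0<h\le1}\Big[h^\beta+\sqrt{\frac{1/H+h^k}{nh^d}}\Big]\Big\}.
\]
Then $c\varrho/\sqrt{\log(2H)}\le\bar\omega(n)\le C\varrho$, where $c,C$ depend only on $\beta$ and $d$.
\end{proposition}

For $d\ge k$, balancing $h^\beta$ against each of the two variance terms gives the minimax error
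\[
\widetilde\Theta\Big(\min\Big\{H,\ H^2(nH)^{-\frac{\beta}{2\beta+d}}+H^2n^{-\frac{\beta}{2\beta+d-k}}\Big\}\Big).
\]
For $\beta\le k$ and any $d$, the error is given by the same expression without the second summand, because $h^k\le h^\beta\le1/H$ at every relevant bandwidth.

For example, take one hidden parameter and $\beta=2$. Up to logarithms and the cap at $H$, the error is $H^{8/5}n^{-2/5}$ at the midpoint and $H^{8/5}n^{-2/5}+H^2n^{-1/2}$ at an endpoint. Nontrivial accuracy begins at $n\approx H^{3/2}$ in the first case and at $n\approx H^2$ in the second.

\paragraph{Relative Perturbations.}
Fix $\rho\in[0,1]$ and require $|p_i(y)-p_\star(y)|\le\rho\,p_\star(y)$ for all $i$ and $y$.

\begin{proposition}\label{prop:ratio}
For this structure, $\bar\omega(n)\asymp\min\{1/H,\,(\rho+n^{-1/2})/\sqrt H\}$.
\end{proposition}

The mismatch between tasks now costs $H^{3/2}\rho$, compared with $H^2\rho$ for an $\ell_1$ perturbation. In the two-state chain above, a relative perturbation changes the value by only $O(H\rho)$ for $\rho\le1/2$. That chain is the standard hard instance, and this is why Theorem~\ref{thm:lower} needs a different one.

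\section{Related Work}\label{sec:related}

In \textbf{multi-task reinforcement learning}, the closest result is \eqref{eq:source}, which extends the abstraction bounds of \citet{jiang}. \citet{brunskill} and \citet{tirinzoni} treat finitely many task types, and \citet{modi} give PAC bounds for Lipschitz and linear dependence on a context. \citet{zhangwang} and \citet{wu} study tabular tasks whose transitions differ by a bounded amount. \citet{ccj} and \citet{luo} bound the error of fitted $Q$-iteration with pooled source data. Each of these works fixes one kind of relatedness. We know of no earlier characterization for general task structures, and no earlier derivation of the horizon-sharp rates that follow from Proposition~\ref{prop:holder}.

For a \textbf{single task with a generative model}, the minimax rate is due to \citet{azar}, \citet{agarwal} and \citet{li}, and \citet{zurek} determine it up to constants. Our logarithmic factors are worse in that case. For identically distributed independent samples, a bound of the form in Corollary~\ref{cor:source} can also be obtained from these results and the simulation lemma. That route needs nonnegative pooling weights; \citet{cui} describe the loss of contraction and monotonicity without them. Our planning loop follows \citet{clz}, who build on \citet{sidford} and \citet{jin}. Dyadic increments, slow optimistic updates, and certifying a stationary policy through an error potential all appear in their work. Their algorithm uses unbiased samples of the target and Bernstein bounds. Our version needs only an upper confidence bound whose error is affine in a second moment, and every task structure supplies one.

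\textbf{Moduli of continuity} characterize the estimation of linear functionals over convex classes \citep{donoho,juditsky,polyanskiy}. Lemma~\ref{lem:ucb} uses the minimax argument of this literature, with an added second-moment penalty. The optimal $Q$-function is a nonlinear functional of many transition laws. What is new here is that a one-step modulus at second moment $1/H$ governs it, together with the random-walk construction that proves tightness for every structure. The role of $\beta=2$ in Proposition~\ref{prop:holder} has a counterpart in the estimation of small densities \citep{patschkowski}.

\section{Discussion}

The value of pooled data in a HiP-BMDP reduces, up to logarithms, to a calculation about one transition. The result has several limits. The abstraction, task labels and task distribution are given. A polylogarithmic gap remains, and the lower bound uses a number of states polynomial in $H$. Task structures constrain each state-action pair separately, and they do not capture Wasserstein constraints for a general metric on states. The cost of solving \eqref{eq:weights} depends on how $\cC$ is represented, and we make no general claim about running time. Finally, the data model supplies every abstract pair in every round, so exploration along trajectories is not addressed.

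\appendix

\section{One-Step Bounds}

We use two elementary facts. By Cauchy--Schwarz, for measurable $B\subseteq\cI$,
\begin{equation}\label{eq:cs}
\int_B|p_if-q_if|\,\mu(di)\le\Big(\Delta(p,q)\int_B(p_i+q_i)f^2\,\mu(di)\Big)^{1/2}.
\end{equation}
Also, if $q_i=\Ber(v_i)$ and $p_i=\Ber(v_i+e_i)$ with $0<v_i\le v_i+e_i\le1/2$, then
\begin{equation}\label{eq:ber}
\Delta(p,q)\le\int e_i^2\Big(\frac1{2v_i}+1\Big)\mu(di).
\end{equation}
For $v_i=1/(4H)$, the factor in parentheses is at most $3H$.

\begin{lemma}\label{lem:modulus}
Let $\nu>0$ and $\omega=\omega(\nu)$. Let $p,q\in\cC(Y)$ and $f:Y\to[-1,1]$.
\begin{enumerate}
\item[(a)] $\omega\ge\frac14\min\{1/H,(\nu H)^{-1/2}\}$.
\item[(b)] $|p_\star f-q_\star f|\le\omega\max\{1,\,H(p_\star+q_\star)f^2,\,\nu\Delta(p,q)\}$. In particular, $\omega(\nu/K)\le K\omega(\nu)$ for $K\ge1$.
\item[(c)] If $H\omega\le1/2$, then $|p_\star f-q_\star f|\le2\omega+4H\omega\,q_\star f^2+2\nu\omega\,\Delta(p,q)$.
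\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha$ be the claimed bound. Take the constant profiles $\Ber(1/(4H)+\alpha)$ and $\Ber(1/(4H))$, and $f(y)=y$. The second moments sum to at most $1/H$, and \eqref{eq:ber} gives $\Delta\le3H\alpha^2\le1/\nu$.

(b) Let $M$ be the maximum. Add a symbol $o$ with $f(o)=0$. Apply the kernel that keeps its input with probability $1/M$ and otherwise outputs $o$. This divides each of $p_\star f-q_\star f$, $(p_\star+q_\star)f^2$ and $\Delta(p,q)$ by $M$. The resulting triple is admissible, which proves the claim.

(c) Write $\Delta=\Delta(p,q)$. Apply (b) to $f^2$, bound the maximum by the sum, and use $f^4\le f^2$ and $H\omega\le1/2$:
\[
p_\star f^2-q_\star f^2\le\omega(1+\nu\Delta)+\tfrac12(p_\star+q_\star)f^2 .
\]
Hence $Hp_\star f^2\le3Hq_\star f^2+1+\nu\Delta$. The maximum in (b) is therefore at most $2+4Hq_\star f^2+2\nu\Delta$.
\end{proof}

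From now on, write $P_{x,a}=\Phi T_\star(x,a)$.

\begin{lemma}\label{lem:ucb}
Let $\omega=\omega(\nu)$, and suppose $\kappa=4H\omega<1$. Then \eqref{eq:weights} has a solution for every $f:\cS\to[-1,1]$. Suppose also that Assumption~\ref{ass} holds and that $f$ is determined before the $k$ samples of $(s,a)$ are drawn. With probability at least $1-2e^{-\iota}$, simultaneously for all $x\in\phi^{-1}(s)$,
\[
0\le\UCB(f)-P_{x,a}f\le\kappa\,P_{x,a}f^2+3\omega+\frac{16\nu\omega\iota}{k}.
\]
\end{lemma}

\begin{proof}
We use the minimax theorem of \citet{fan} in the following form. Let $W$ be a compact convex set in a Hausdorff topological vector space, and let $Z$ be a convex set. Let $F:W\times Z\to\mathbb R$ be convex and lower semicontinuous on $W$ and concave on $Z$. Then $\min_W\sup_ZF=\sup_Z\min_WF$.

Take $W=\{w:|w|\le1\}$ with the weak topology of $L^2(\mu\otimes\text{counting measure})$, and $Z=\cC(\cS)^2$. Define
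\[
F(w;p,q)=p_\star f-q_\star f-\kappa\,q_\star f^2+8\nu\omega\big[\E_p(w^2-w)+\E_q(w^2+w)\big].
\]
This is affine in $(p,q)$. It is convex and norm-continuous in $w$, hence weakly lower semicontinuous. Given $(p,q)$, the choice
\[
w(i,y)=\frac{p_i(y)-q_i(y)}{2(p_i(y)+q_i(y))}
\]
makes the bracket equal to $\Delta(p,q)/4-\Delta(p,q)/2$. Lemma~\ref{lem:modulus}(c) then gives $\min_wF\le2\omega$. By the minimax theorem, a single $w$ has $F(w;p,q)\le2\omega$ for all $p,q$. Both inequalities in \eqref{eq:weights} follow with
\[
w_0=\sup_p\big[p_\star f+8\nu\omega\,\E_p(w^2-w)\big].
\]

Given the past, the $l$-th sample has law $\mu(di)p_i^{(l)}(y)$. By Assumption~\ref{ass}, adding the target coordinate $P_{x,a}$ makes $p^{(l)}$ a profile in $\cC(\cS)$, for every $x\in\phi^{-1}(s)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process
\[
\exp\Big(\sum_{l}\big[\pm w(i_l,y_l)-\E_{p^{(l)}}(\pm w+w^2)\big]\Big)
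\]
is a supermartingale for either sign. By Markov's inequality, with probability at least $1-2e^{-\iota}$,
\[
\sum_l\E_{p^{(l)}}(w-w^2)\le\iota+\sum_lw(i_l,y_l)\le2\iota+\sum_l\E_{p^{(l)}}(w+w^2).
\]
This event does not involve $x$. Multiply by $8\nu\omega/k$, add $w_0$, and apply \eqref{eq:weights} to each $p^{(l)}$. Rounding up adds at most $\omega$.
\end{proof}

\section{Proof of the Sample Complexity Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replacing $R$ by $r$ changes $Q^*$, $V^*$ and every $V^\pi$ by at most $H\epsilon_R$. We may therefore assume that the reward is $r$ and prove the bound $\mathcal E$.

Both errors are always at most $H$, which settles the case $\kappa\ge1$. Suppose $\kappa<1$. Lemma~\ref{lem:modulus}(a) forces $\nu>H$, so $n>2JN$ and
\[
m\ge\frac{n}{2JN}=\frac{\nu\iota}{H}.
\]
For a pair $(x,a)$ with $s=\phi(x)$, abbreviate $P=P_{x,a}$ and $\G v=Pv-v(s)$. Put $g_{j,t}=V_{t_j}-V_{t_{j+1}}$. Then $0\le g_{j,t}\le b_j$ and $\sum_{j<J}g_{j,t}=V_t$.

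\emph{Step 1: the good event.}
There are fewer than $SAN$ calls to $\UCB$, and the input of each depends only on earlier rounds. With probability at least $1-\delta$, all calls satisfy Lemma~\ref{lem:ucb}. We work on this event.

If $t_j\ne t_{j+1}$, then $U_{t_j}$ was computed for $g=g_{j,t}$ from $m2^j$ samples. Therefore
\[
0\le U_{t_j}(s,a)-\G g\le\frac{\kappa}{b_j}P(g-g(s))^2+19H\omega .
\]
Summing over $j$ gives, for all $t$, $x$ and $a$,
\begin{equation}\label{eq:good}
0\le Q_t(s,a)-r(s,a)-\gamma PV_t\le\gamma\kappa\sum_{j<J}\Big(5+\frac{P(g_{j,t}-g_{j,t}(s))^2}{b_j}\Big).
\end{equation}

\emph{Step 2: optimism bounds the drift.}
Let $\cB$ be the Bellman optimality operator of the target on $\cX$. We show by induction that $\cB V_t\le V_t+1$ and $V_{t+1}\ge\cB V_t$. The first inequality holds at $t=0$. Suppose it holds at $t$. We also have $\cB V_t\le H$ and, by \eqref{eq:good}, $\cB V_t\le\max_aQ_t$. The update thus gives $V_{t+1}\ge\cB V_t$. It follows that
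\[
\cB V_{t+1}\le\cB(V_t+1)\le\cB V_t+1\le V_{t+1}+1 ,
\]
which completes the induction. Consequently, for $t<N$ and all $(x,a)$,
\begin{equation}\label{eq:drift}
V_t\ge V^*-\gamma^tH,\qquad \G V_t=\big(\gamma PV_t-V_t(s)\big)+(1-\gamma)PV_t\le2 .
\end{equation}

\emph{Step 3: second moments are bounded by the drift of a potential.}
Let $g=g_{j,t}$. We have the identity $P(g-g(s))^2=\G(g^2)-2g(s)\G g$. By \eqref{eq:drift}, $-\G g\le2-\G V_{t_j}$, and the right side is nonnegative. Since $0\le g(s)\le b_j$,
\[
\frac{P(g-g(s))^2}{b_j}\le4+\G\Big(\frac{g^2}{b_j}-2V_{t_j}\Big).
\]
With \eqref{eq:potential} and \eqref{eq:good}, this gives
\begin{equation}\label{eq:onestep}
Q_t(s,a)\le r(s,a)+\gamma PV_t+\gamma\kappa\,(9J+\G\Psi_t).
\end{equation}

We record two properties of $\Psi_t$:
\begin{equation}\label{eq:psi}
-2JH\le\Psi_t\le0,\qquad \sum_{t=1}^{N-1}\|\Psi_t-\Psi_{t-1}\|_\infty\le3JN .
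\end{equation}
The first holds because $0\le g_{j,t}^2/b_j\le g_{j,t}\le V_{t_j}\le H$. For the second, the $j$-th summand of $\Psi_t$ changes only when $2^j$ divides $t$, and then by at most $3\cdot2^j$. This happens fewer than $N/2^j$ times.

\emph{Step 4: the policy certificate.}
The definition of $z_{t+1}$ gives
\[
L_{t+1}(s)\le V_{t+1}(s)+\kappa\Psi_t(s)-9\kappa J-z_t .
\]
If $V_{t+1}(s)=V_t(s)$, the right side is at most $L_t(s)$. So $L_{t+1}(s)>L_t(s)$ implies that $V(s)$ increased, and hence that $V_{t+1}(s)\le Q_t(s,a_t(s))$. In that case, use \eqref{eq:onestep} with $a=a_t(s)$, together with $\Psi_t\le0$ and $z_t\ge0$. For every $x\in\phi^{-1}(s)$ we obtain
\[
L_{t+1}(s)\le r(s,a)+\gamma P_{x,a}(V_t+\kappa\Psi_t)-z_t\le r(s,a)+\gamma P_{x,a}L_t .
\]

Let $\bar L=\max_{t<N}L_t$, so that $\bar L\ge L_0=0$. We claim that
\[
\bar L(s)\le r(s,\hat\pi(s))+\gamma P_{x,\hat\pi(s)}\bar L\qquad\text{for all }x\in\phi^{-1}(s).
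\]
If $\tau(s)\ge1$, this follows from the previous display with $t=\tau(s)-1$. If $\tau(s)=0$, the left side is zero and the right side is nonnegative. Iterating the claim yields $V^{\hat\pi}\ge\bar L\ge L_{N-1}$. By \eqref{eq:psi}, $z_{N-1}\le12\kappa JN$. Since $H\le N$,
\begin{equation}\label{eq:cert}
V_{N-1}\le V^{\hat\pi}+14\kappa JN\le V^*+14\kappa JN .
\end{equation}

\emph{Step 5: conclusion.}
Because $N\ge H\log(en)$ and $\gamma\ge1/2$, we have $\gamma^{N-1}\le1/n$. Lemma~\ref{lem:modulus}(a) and $\nu\le n$ give $\kappa\ge1/n$. Thus \eqref{eq:drift} implies $V_{N-1}\ge V^*-\kappa H$. With \eqref{eq:cert}, we get $V^*-V^{\hat\pi}\le15\kappa JN$.

For the $Q$-function, \eqref{eq:good} gives $Q_{N-1}\ge Q^*-\kappa H$. Inequalities \eqref{eq:onestep}--\eqref{eq:cert} give
\[
Q_{N-1}\le Q^*+14\kappa JN+9\kappa J+2\kappa JH\le Q^*+25\kappa JN .
\]
Clipping does not increase the error, and $25\kappa JN=100JNH\omega$. The last display of the theorem follows from $J\le C\lambda$, $N\le C\lambda H$, monotonicity of $\omega$, and Lemma~\ref{lem:modulus}(b).
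\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
We use the selection rule of \citet{lepski}. Compute an estimate $\widehat Q_j$ for each $\cC_j$ from the same data. Return $\widehat Q_{\hat k}$, where $\hat k$ is the least index with $\|\widehat Q_{\hat k}-\widehat Q_j\|_\infty\le2\mathcal E_j$ for all $j\ge\hat k$.

With probability at least $1-\delta$, each $\widehat Q_j$ with $j\ge k$ is within $\mathcal E_j$ of the optimal $Q$-function for reward $r$. The $\mathcal E_j$ are nondecreasing, so $\hat k\le k$. Hence $\|\widehat Q_{\hat k}-\widehat Q_k\|_\infty\le2\mathcal E_k$, and the triangle inequality finishes the proof.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We turn a nearly extremal pair of profiles into the increments of a bounded random walk. The second-moment constraint keeps the walk away from the boundary for about $H$ steps, so the difference in means accumulates. The better increment is hidden among many decoys, so that samples from different positions cannot be combined to detect it.

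\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\alpha=\min\{\omega(n)/2,1/H\}$. There is a triple $(p,q,f)$, admissible for $\omega(n)$, with $p_\star f-q_\star f=\alpha$; if necessary, change the sign of $f$ and scale it down. Put $\bar p=(p+q)/2\in\cC(Y)$ and $\bar f=f-\bar p_\star f$. Then $|\bar f|\le2$. Since $p_\star\le2\bar p_\star$,
\begin{equation}\label{eq:moments}
\bar p_\star\bar f=0,\qquad p_\star\bar f=\frac\alpha2,\qquad p_\star\bar f^2\le2\bar p_\star\bar f^2\le2\bar p_\star f^2\le\frac1H .
\end{equation}

\emph{The families.}
Let $K=\lceil\sqrt H\rceil$. The \emph{positions} are the $K_0=2K+1$ multiples of $1/K$ in $[-1,1]$. For a position $u$, define a kernel $\Pi_u$ from $Y$ to positions as follows. Given $y$, form
\[
u+\tfrac14(1-u^2)\bar f(y),
\]
and round it randomly to an adjacent position, preserving the mean. The unrounded point lies in $[-1,1]$ because $(1-u^2)/2\le1-|u|$. Rounding adds variance at most $1/(4K^2)\le1/(4H)$.

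Let $M=2^D$ be the least power of two with $M\ge36K_0^2$. Each position $u$ has a complete binary tree with $M-1$ states, all with reward $(1+u)/2$. Starting at the root, the first $D-1$ actions descend deterministically. The $D$-th action selects one of $M$ state-action pairs, which we call \emph{arms}. An arm draws a symbol $y$ and moves to the root of a position drawn from $\Pi_u(y)$. An \emph{ordinary} arm draws $y$ from the profile $\bar p$, and a \emph{special} arm draws it from $p$.

In the \emph{null} family all arms are ordinary. In an \emph{alternative}, exactly one arm at each position is special. Every transition profile is constant or is the image of $p$ or $\bar p$ under a kernel, so Assumption~\ref{ass} holds. There are $K_0(M-1)\le CH^{3/2}$ states, and $D\le C\log(2H)$.

\emph{The values.}
Start the target task at the root of position $0$. Let $u_k$ be the position after $k$ arms have been played, and put $\Gamma=\gamma^D$. Summing the discounted rewards shows that any policy has value
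\[
\frac H2+\frac H2\sum_{k\ge0}\Gamma^{k+1}\,\E[u_{k+1}-u_k].
\]
By \eqref{eq:moments}, an ordinary arm has drift zero and a special arm has drift $\alpha(1-u^2)/8$. A policy that plays no special arm therefore has value $H/2$.

In an alternative, consider the policy that always plays the special arm. By \eqref{eq:moments},
\[
\E[u_{k+1}^2-u_k^2]\le\frac\alpha4+\frac1{16H}+\frac1{4H}\le\frac9{16H}.
\]
Let $H'=1/(1-\Gamma)$, so that $H/D\le H'\le H$. Then
\[
\sum_{k\ge0}\Gamma^k\,\E[1-u_k^2]\ge H'-\frac{9\,\Gamma H'^2}{16H}\ge\frac7{16}H' .
\]
The optimal value in every alternative is thus at least $H/2+\xi$, where
\[
\xi=\frac7{256}\,\alpha\,\Gamma HH'\ge\frac{c\,\alpha H^2}{\log(2H)} .
\]
The last step uses $\Gamma\ge4^{-D/H}\ge c$.

\emph{Estimating $Q^*$.}
Reveal the symbols $y$ to the learner, which can only help it. Let $\E_0$ denote expectation under the null. Let $Z_{u,j}$ be the likelihood ratio, special against ordinary, of the $n$ samples from arm $j$ at position $u$. Under the null these ratios are independent with mean one. For one sample, the $\chi^2$-divergence of $p$ from $\bar p$ equals $\Delta(p,q)/2$. Hence
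\[
\E_0Z_{u,j}^2\le\Big(1+\frac1{2n}\Big)^n<2 .
\]

Choose the special arms independently and uniformly. This mixture has likelihood ratio $\prod_u\bar Z_u$, where $\bar Z_u=M^{-1}\sum_jZ_{u,j}$. Its second moment is at most $(1+1/M)^{K_0}\le e^{1/36}$. The total variation distance between the mixture and the null is therefore at most $\frac12(e^{1/36}-1)^{1/2}<0.1$.

An estimate with error below $\xi/2$ distinguishes the two cases, by comparing $\max_a\widehat Q$ at the starting state with $(H+\xi)/2$. The two error probabilities of any test sum to at least $0.9$. So the estimation error is at least $\xi/2$ with probability at least $1/3$, under the null or under some alternative.

\emph{Learning a policy.}
A deterministic stationary policy selects one arm at each position. Fix $u$, and let $j_u$ be the index of its special arm. Compare the joint law of the data and $j_u$ under the mixture with the law of null data and an independent uniform index. The likelihood ratio is $Z_{u,j_u}\prod_{v\ne u}\bar Z_v$, whose second moment is at most $4$.

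Under the second law, the learner selects arm $j_u$ with probability $1/M$. By Cauchy--Schwarz, under the mixture it does so with probability at most $2/\sqrt M$. A union bound shows that, with probability at least $1-2K_0/\sqrt M\ge2/3$, it selects no special arm. Its policy then loses at least $\xi$. The same probability bound holds for at least one alternative.
\end{proof}

\section{Proofs for the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
For the upper bound it suffices to consider $\rho\le1/H$ such that $B=\{i:d_i\le\rho\}$ has positive measure. Let $(p,q,f)$ be admissible. For $i\in B$,
\[
|p_\star f-q_\star f|\le2\rho+|p_if-q_if|,\qquad (p_i+q_i)f^2\le\frac1H+2\rho\le\frac3H .
\]
Averaging over $B$ and using \eqref{eq:cs} gives $\omega(n)\le2\rho+\sqrt{3/(Hn\mu(B))}$.

For the lower bound, let $2\alpha$ be the minimum in the statement. Take $f(y)=y$, let $q$ be the constant profile $\Ber(1/(4H))$, and let
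\[
p_i=\Ber\Big(\frac1{4H}+\frac{(\alpha-d_i)_+}2\Big),\qquad i\in\cI\cup\{\star\},\quad d_\star=0 .
\]
Then $\|p_i-p_\star\|_1\le d_i$ and $(p_\star+q_\star)f^2\le1/H$. Evaluating the infimum at $\rho=\alpha$ shows that $Hn\alpha^2\mu\{d_i\le\alpha\}\le1$. By \eqref{eq:ber}, $\Delta(p,q)\le3/(4n)$. Hence $\omega(n)\ge\alpha/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Constants in this proof depend on $\beta$ and $d$.

\emph{Upper bound.}
It suffices to consider $h$ with $h^\beta\le1/H$. For an admissible triple, put
\[
F(\theta)=p_\theta f-q_\theta f,\qquad M(\theta)=(p_\theta+q_\theta)f^2 .
\]
Both functions satisfy the H\"older conditions with constant $2$. Also $M\ge0$ and $M(\theta_\star)\le1/H$.

Let $u\in[0,h/2]^d$. For either target, $M(\theta_\star+u)\le1/H+Ch^{\min\{\beta,1\}}$. At the center, $\theta_\star-u$ is also in the cube, so
\[
M(\theta_\star+u)\le M(\theta_\star+u)+M(\theta_\star-u)\le\frac2H+Ch^{\min\{\beta,2\}} .
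\]
In both cases, $M\le C(1/H+h^k)$ on $B=\theta_\star+[0,h/2]^d$.

Let $W$ be the polynomial of degree at most $\ell$ that represents evaluation at $0$ on the polynomials of degree at most $\ell$, in the inner product of $L^2([0,1/2]^d)$. Taylor's theorem gives
\[
\Big|F(\theta_\star)-\int_{[0,1/2]^d}W(v)F(\theta_\star+hv)\,dv\Big|\le Ch^\beta .
\]
By \eqref{eq:cs}, the integral has absolute value at most
\[
Ch^{-d}\int_B|F|\le C\sqrt{\frac{1/H+h^k}{nh^d}} .
\]

\emph{Lower bound.}
Let $\alpha=\varrho/2$ and $h=\alpha^{1/\beta}$. For $0<t\le h$ we have $t^\beta\le\alpha$, so the definition of $\varrho$ implies
\begin{equation}\label{eq:shell}
\frac{\alpha^2t^d}{1/H+t^k}\le\frac1n .
\end{equation}
Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. For small constants $c_0,c_1>0$, define
\[
v(\theta)=c_0\Big(\frac1H+\|\theta-\theta_\star\|_k^k\Big),\qquad e(\theta)=\frac{c_1\alpha}{\sqrt{\log(2H)}}\,\chi\Big(\frac{\theta-\theta_\star}h\Big).
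\]
Take $q_\theta=\Ber(v(\theta))$, $p_\theta=\Ber(v(\theta)+e(\theta))$ and $f(y)=y$. On the cube, $v$ is a polynomial: linear for the corner and quadratic for the center. Since $\alpha=h^\beta$, both profiles belong to the structure when $c_0,c_1$ are small. Moreover $(p_\star+q_\star)f^2\le1/H$.

By \eqref{eq:ber},
\[
\Delta(p,q)\le\frac{Cc_1^2}{c_0\log(2H)}\int_{\|u\|_2\le h}\frac{\alpha^2\,du}{1/H+\|u\|_2^k}.
\]
Split the domain into $\lceil\log_2H\rceil$ dyadic shells and a central ball of radius at most $1/H$. A piece with outer radius $t$ has volume at most $Ct^d$, and on it the denominator is at least $(1/H+t^k)/4$. By \eqref{eq:shell}, each piece contributes at most $C/n$. Thus $\Delta(p,q)\le1/n$ for small $c_1$, and $\omega(n)\ge e(\theta_\star)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
For an admissible triple, $|p_if-p_\star f|\le\rho\,p_\star|f|\le\rho/\sqrt H$, and the same holds for $q$. Also $(p_i+q_i)f^2\le2/H$. By \eqref{eq:cs},
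\[
\omega(n)\le\frac{2\rho}{\sqrt H}+\sqrt{\frac2{nH}} .
\]

Conversely, take $Y=\{-1,1\}$ and $f(y)=y/\sqrt{2H}$. Let $p_\star(y)=1/2+\rho y/4$, and let all other coordinates of $p$ and $q$ be uniform. These profiles belong to the structure, $(p_\star+q_\star)f^2=1/H$, and $\Delta(p,q)=0$. Hence $\omega(n)\ge\rho/(2\sqrt{2H})$. Lemma~\ref{lem:modulus}(a) supplies the term in $n$.
\end{proof}

\end{document}
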